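# Scaling of the Zig-Zag sampler for anisotropic targets of arbitrary orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zig-Zag sampler slows down when its target concentrates on a ridge of small width $\epsilon$. For Gaussian targets in generic position, Bierkens, Kamatani and Roberts obtained an Ornstein–Uhlenbeck limit on the time scale $\epsilon^{-1}$. For a diagonal ridge in the plane they conjectured a diffusion with jumps. We determine the scaling limits for every orientation of a flat ridge, in every dimension, and allow a non-Gaussian distribution along the ridge. The ridge splits into three explicit subspaces, explored on the time scales $1$, $\epsilon^{-1}/\log(1/\epsilon)$ and $\epsilon^{-1}$. The limits are a Zig-Zag process and two reversible Langevin diffusions. The diagonal case belongs to the second scale and its limit has no jumps, so the conjecture is false. We also prove convergence in total variation. It follows that the cost of mixing has exact order $\epsilon^{-1}$, $\epsilon^{-2}/\log(1/\epsilon)$ or $\epsilon^{-2}$.

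## 1. Introduction

The Zig-Zag sampler (Bierkens, Fearnhead and Roberts, 2019) is a piecewise deterministic Markov process on $\mathbb R^d\times\{-1,+1\}^d$ used for Monte Carlo integration. Its position moves in straight lines, and each velocity component changes sign at a rate set by the corresponding derivative of the log density. Its performance therefore depends on how the target lies relative to the coordinate axes.

This dependence is strongest for targets concentrated near a ridge. Beskos et al. (2018) analysed the random walk Metropolis algorithm on such targets. The corresponding study for piecewise deterministic samplers is due to Bierkens, Kamatani and Roberts (2023), abbreviated BKR below. Their Theorem 3.2 treats a stationary Zig-Zag sampler for a Gaussian target with scales $1$ and $\epsilon$. It shows that the slow component, accelerated by $\epsilon^{-1}$, converges to an Ornstein–Uhlenbeck process, provided that the ridge contains no non-zero vector with entries in $\{-1,0,1\}$.

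That condition excludes sum-to-zero constraints, nearly equal parameters, and coordinates on which the data carry no information. For a diagonal ridge in the plane, BKR (Section 2.1.1) conjecture convergence to a diffusion with jumps. The survey of Bierkens (2026, Section 6) lists this case as unresolved.

Hypocoercivity gives non-asymptotic bounds for samplers with refreshment (Andrieu et al., 2021; Lu and Wang, 2022). Closest to our question is Theorem B.2 of Lu and Luo (2026). For a Zig-Zag variant with Gaussian velocities and a planar diagonal Gaussian ridge, it bounds the mixing time from below by a multiple of $\epsilon^{-1}/\log(1/\epsilon)$. It matches their upper bound only up to the logarithm and does not identify a limit process.

This paper makes the following contributions.

1. We remove the condition on the orientation. We also allow non-Gaussian distributions along the ridge and absolutely continuous initial laws. There are three time scales, and we identify the limit on each (Theorem 3.2).
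2. We settle the diagonal case. The time scale is $\epsilon^{-1}/\log(1/\epsilon)$, and the limit is an explicit Ornstein–Uhlenbeck process (Theorem 2.1).
3. We prove that the law of the whole state converges in total variation (Theorem 3.3). This gives matching upper and lower bounds on the cost of mixing (Corollary 3.4).

Section 2 presents the two-dimensional case. Section 3 states the general results and outlines the proofs. Section 4 studies the leading-order generator and contains the central estimate. Section 5 is a discussion, and Appendices A–D contain the convergence proofs.

## 2. The main results in the two-dimensional case

Consider the Gaussian target under which
$$y=x_1\cos\theta-x_2\sin\theta,\qquad z=\epsilon^{-1}(x_1\sin\theta+x_2\cos\theta)$$
are independent standard normal variables. BKR treat the angles $\theta\notin(\pi/4)\mathbb Z$. For $\theta\in(\pi/2)\mathbb Z$ the two coordinates evolve independently. This leaves the odd multiples of $\pi/4$, which BKR call diagonally aligned.

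### 2.1. The diagonally aligned case

**Theorem 2.1.** *Let $\theta$ be an odd multiple of $\pi/4$, let the sampler be stationary, and put $\tau_1=\epsilon^{-1}/\log(1/\epsilon)$. For every $T>0$, the process $y^\epsilon(\tau_1t)$ converges weakly in $C[0,T]$ to the stationary solution of*
$$dX_t=-\frac{\Omega}{2}X_t\,dt+\Omega^{1/2}\,dW_t,\qquad \Omega=\frac4{\sqrt\pi}.$$
*No choice of time scale gives a càdlàg limit with jumps, even in the sense of finite-dimensional distributions.*

*Proof.* Apply Theorem 3.2 with $B=(\sin\theta,\cos\theta)$. There is one block, with $\beta_I=2^{-1/2}$, and two resonant velocities of squared length $2$. Formula (3.5) gives $\Omega=4/\sqrt\pi$.

For another time scale $\tau$, pass to a subsequence on which $\tau/\tau_1$ converges in $[0,\infty]$. If the limit is finite, the limit process is continuous. If it is infinite, Theorem 3.3 and the monotonicity of the distance to equilibrium show that $y^\epsilon(0)$ and $y^\epsilon(\tau t)$ become independent standard normal variables for every $t>0$. No right-continuous process has this property. ∎

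### 2.2. Discussion of the two-dimensional case

The following informal calculation explains the logarithm and is not used in the proofs. The sampler alternates between crossing the ridge and flying parallel to it, and one cycle takes mean time $2\sqrt\pi\,\epsilon$. The height $|z|$ of a flight has a Rayleigh distribution. Given the height, the length of the flight is approximately exponential with mean $2\epsilon/|z|$, as long as $|z|\gg\epsilon$. The mean squared length is thus about $8\epsilon^2\log(1/\epsilon)$, which gives variance $(4/\sqrt\pi)/\tau_1$ per unit time.

Flights of macroscopic length require $|z|=O(\epsilon)$ and occur at a rate of order $\epsilon$. Their expected number in time $\tau_1$ tends to zero, but only like $1/\log(1/\epsilon)$. They should therefore remain visible in simulations.

| Orientation | Limit | Time scale | Cost |
|---|---|---|---|
| fully aligned | Zig-Zag | $1$ | $\epsilon^{-1}$ |
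| diagonally aligned | Ornstein–Uhlenbeck | $\epsilon^{-1}/\log(1/\epsilon)$ | $\epsilon^{-2}/\log(1/\epsilon)$ |
| all other angles | Ornstein–Uhlenbeck | $\epsilon^{-1}$ | $\epsilon^{-2}$ |

*Table 1. The planar Gaussian case. The first and last rows appear in BKR.*

## 3. Main results and proof strategy

Let $B$ be any $l\times d$ matrix of rank $l$, where $1\le l<d$, and let $b_1,\dots,b_d$ be its columns. The ridge is $H=\ker B$, of dimension $k=d-l$, and $\Pi$ is the orthogonal projection onto $H$. The target density is proportional to $\exp(-\Psi^\epsilon)$, where
$$\Psi^\epsilon(x)=\Psi(x)+\frac{|Bx|^2}{2\epsilon^2}.\tag{3.1}$$
The Zig-Zag sampler $(x^\epsilon(t),v^\epsilon(t))$ has generator
$$\mathcal L^\epsilon f=v\cdot\nabla_xf+\sum_{i=1}^d(v_i\partial_i\Psi^\epsilon)_+\Delta_if,\qquad \Delta_if(x,v)=f(x,F_iv)-f(x,v),\tag{3.2}$$
where $F_i$ changes the sign of $v_i$.

**Assumption 3.1.** The function $\Psi$ is $C^2$, and:

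1. for some $C,\kappa>0$ and all $x$, $\ (1+|\nabla\Psi(x)|^2+|\nabla^2\Psi(x)|)\,e^{-\Psi(x)}\le C(1+|\Pi x|)^{-k-\kappa}$;
2. if $b_i=0$, then $\partial_i\Psi\ne0$ almost everywhere on $H$.

The first condition allows multimodal and heavy-tailed distributions. The second is void if $B$ has no zero column, and it follows from the first if $\Psi$ is real analytic.

We describe the state by $\xi=(y,z,v)$, where $y=\Pi x$ and $z=Bx/\epsilon$. Thus $x$ always stands for $y+\epsilon B^\top(BB^\top)^{-1}z$. Let $\nu=\mathcal N(0,I_l)\otimes\mathcal U(\{-1,+1\}^d)$, and let $\gamma$ be the probability measure on $H$ with density proportional to $e^{-\Psi}$.

The invariant law of $\xi^\epsilon(t)$ is $\mu^\epsilon\propto e^{-\Psi(x)}\,dy\otimes\nu$. By dominated convergence, $\mu^\epsilon\to\mu:=\gamma\otimes\nu$ in total variation, and for small $\epsilon$
$$(1+|\nabla\Psi(x)|^2)\,\mu^\epsilon\le C(1+|y|)^{-k-\kappa}\,dy\otimes\nu.\tag{3.3}$$

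### 3.1. The decomposition of the ridge

Call an index $i$ *aligned* if $b_i=0$. Join two non-aligned indices if $b_i\cdot b_j\neq0$, and call the connected components of this graph *blocks*. For a block $I$, put $E_I=\operatorname{span}\{b_i:i\in I\}$ and call $\dim E_I$ its *rank*. Then $\mathbb R^l$ is the orthogonal sum of the spaces $E_I$.

Write $z_I$ for the projection of $z$ onto $E_I$, and $v_I$ for $v$ with the entries outside $I$ set to zero. For a block of rank one, define its *resonant velocities* $S_I$ and a constant $\beta_I$ by
$$S_I=\{v_I:\ v\in\{-1,+1\}^d,\ Bv_I=0\},\qquad \beta_I=\tfrac12\sum_{i\in I}|b_i|.$$
For blocks of higher rank put $S_I=\emptyset$. Then $H$ is the orthogonal sum of
$$H_0=\operatorname{span}\{e_i:b_i=0\},\qquad H_1=\operatorname{span}\bigcup_IS_I,\qquad H_2=H\cap(H_0+H_1)^\perp.$$
The corresponding time scales are
$$\tau_0=1,\qquad \tau_1=\frac1{\epsilon\log(1/\epsilon)},\qquad \tau_2=\frac1\epsilon.$$

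Let $\Pi_0=\Pi$, and let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $H_1\oplus H_2$ and $H_2$. Let $\gamma_j$ be the image of $\gamma$ under $\Pi_j$, with density $e^{-\Psi_j}$. We regard functions on $\Pi_jH$ as functions of $x$ through $\Pi_j$. By Assumption 3.1, $\Psi_j$ is $C^2$ and
$$\nabla\Psi_j=\gamma(\Pi\nabla\Psi\mid\Pi_jy).\tag{3.4}$$
Here the components along $H\cap\ker\Pi_j$ vanish by integration by parts.

The diffusion matrices are
$$\Omega_1=\frac4{\sqrt{2\pi}}\sum_{I\text{ of rank one}}\frac1{2^{|I|}\beta_I}\sum_{w\in S_I}ww^\top,\qquad \Omega_2=2\,\nu\big(\chi\,(\Pi_2v)^\top\big),\tag{3.5}$$
where $\chi$ is the corrector constructed in Section 4.3. Neither matrix depends on $\Psi$.

### 3.2. Main results

Throughout, the law of $\xi^\epsilon(0)$ is assumed to converge in total variation to a law $m\ll\mu$. The stationary start is one example. Let $m_j$ be the law of $\Pi_jy$ under $m$.

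**Theorem 3.2.** *Under Assumption 3.1, the following limits hold weakly in $C[0,T]$ as $\epsilon\to0$, for every $T>0$.*

*(a) The process $x^\epsilon(t)$ converges to the position of the following process, started from $(y,v)$ distributed according to $m$. Each aligned coordinate moves with velocity $v_i$, which flips at rate $(v_i\partial_i\Psi)_+$. The other coordinates stay fixed.*

*(b) For $j=1,2$, the process $\Pi_jx^\epsilon(\tau_jt)$ converges to the non-explosive solution of*
$$dY_j=-\tfrac12\Omega_j\nabla\Psi_j(Y_j)\,dt+\Omega_j^{1/2}\,dW,\qquad Y_j(0)\sim m_j,\tag{3.6}$$
*where $W$ is a standard Wiener process. The matrix $\Omega_j$ is symmetric and positive semidefinite with range $H_j$.*

In the notation of BKR, their model is $B=\Lambda_{\mathrm L}^{-1}U_{\mathrm L,\cdot}$ and $\Psi(x)=|\Lambda_{\mathrm K}^{-1}U_{\mathrm K,\cdot}x|^2/2$. It satisfies Assumption 3.1 for every orthogonal $U$. Their orientation condition forces $H_0=H_1=\{0\}$, and the case $j=2$ then recovers their theorem.

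**Theorem 3.3.** *Under Assumption 3.1, let $j\in\{1,2\}$ and $t>0$, and let $f_t$ be the density of $Y_j(t)$ with respect to $\gamma_j$. Then the law of $\xi^\epsilon(\tau_jt)$ converges to $f_t(\Pi_jy)\,\mu$ in total variation.*

Define the mixing time
$$t^\epsilon(\eta)=\inf\{t:\|\operatorname{Law}\xi^\epsilon(t)-\mu^\epsilon\|_{\rm TV}\le\eta\}.$$
As in BKR, cost means time multiplied by the stationary switching rate. This rate is
$$\tfrac12\sum_i\mu^\epsilon(|\partial_i\Psi^\epsilon|)\sim\frac{1}{\epsilon\sqrt{2\pi}}\sum_i|b_i|.$$

**Corollary 3.4.** *Under Assumption 3.1, let $j$ be the largest index with $H_j\ne\{0\}$, and let $0<\eta<\|m_j-\gamma_j\|_{\rm TV}$. Then $t^\epsilon(\eta)\asymp\tau_j$. The cost of mixing therefore has exact order $\epsilon^{-1}$, $\epsilon^{-2}/\log(1/\epsilon)$ or $\epsilon^{-2}$, according as $j=0,1$ or $2$.*

**Example 3.5.** For the sum-to-zero constraint $B=(1,\dots,1)$, the cost depends on the parity of $d$. If $d$ is odd, then $H=H_2$. If $d$ is even, then $H=H_1$ and
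$$\Omega_1=\frac{8}{\sqrt{2\pi}\,(d-1)}\,2^{-d}\binom d{d/2}\,\Pi.$$

**Example 3.6.** For nearly equal parameters, take $B^\top B=I_d-\mathbf 1\mathbf 1^\top/d$. The ridge is then parallel to the velocity $\mathbf 1$. For $d\ge3$ the only block has rank at least two, so $H=H_2$ and this alignment does not improve the order of the cost.

### 3.3. Proof strategy

We have the exact decomposition $\mathcal L^\epsilon=\epsilon^{-1}\mathcal L_0+\mathcal L_1^\epsilon$, where
$$\mathcal L_0=Bv\cdot\nabla_z+\sum_i(v_ib_i\cdot z)_+\Delta_i,\qquad \mathcal L_1^\epsilon=\Pi v\cdot\nabla_y+\sum_ic_i^\epsilon\Delta_i,$$
and $c_i^\epsilon=(v_i\partial_i\Psi^\epsilon)_+-\epsilon^{-1}(v_ib_i\cdot z)_+$. These coefficients satisfy
$$|c_i^\epsilon|\le|\partial_i\Psi(x)|,\qquad c_i^\epsilon=v_i\partial_i\Psi(x)\,1\{v_ib_i\cdot z>0\}\quad\text{if }|b_i\cdot z|>\epsilon|\partial_i\Psi(x)|.\tag{3.7}$$

BKR solve the Poisson equation for $\mathcal L_0$ by proving exponential ergodicity, which is where they use their orientation condition. We instead bound the resolvent directly in $L^{5/4}$. A resonant velocity requires an additional, non-integrable corrector proportional to $1/|z_I|$. Truncating it at $|z_I|=\epsilon$ produces the logarithm.

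The expansion of the generator and identity (4.3) come from BKR. We also use three classical tools: perturbed test functions (Papanicolaou, Stroock and Varadhan, 1977), resolvent correctors (Kipnis and Varadhan, 1986), and forward–backward martingales (Lyons and Zheng, 1988; Wu, 1999). Step 2 of Proposition 4.2 adapts the duality argument of variational hypocoercivity, as in Lu and Wang (2022).

## 4. Properties of the leading-order generator

### 4.1. Preliminaries

The operators $\mathcal L^\epsilon$ and $\mathcal L_0$ have a common form. The position $x$ moves with velocity $Mv$ for a fixed matrix $M$, and $v_i$ flips at rate $(v_ia_i)_+$. Here $a=M^\top\nabla\Phi$, and $(1+|\nabla\Phi|)e^{-\Phi}$ is integrable.

For such a process, let $\mathsf m\propto e^{-\Phi}dx\otimes\mathcal U(\{-1,+1\}^d)$. Write $P_t$ for the semigroup, $R_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$ for the resolvent, and $Jf(x,v)=f(x,-v)$.

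Let $\mathcal D$ consist of the bounded measurable $f$ with the following two properties.

- There is a locally bounded measurable $Df$ such that $f(x+tMv,v)-f(x,v)=\int_0^tDf(x+sMv,v)\,ds$ for all $x,v,t$.
- The function $\mathcal Lf:=Df+\sum_i(v_ia_i)_+\Delta_if$ belongs to $L^1(\mathsf m)$.

Put
$$\mathcal E(f)=\tfrac14\sum_i\mathsf m\big(|a_i|(\Delta_if)^2\big),\qquad \mathcal L^*=-D+\sum_i(-v_ia_i)_+\Delta_i.$$
The next facts are standard; see, for example, Andrieu and Livingstone (2021) for time reversal. We include a proof because our functions need not be continuous.

**Lemma 4.1.**

*(a) Started from $\mathsf m$, the process is stationary, and its law is invariant under simultaneous reversal of time and velocity. In particular $P_t^*=JP_tJ$.*

*(b) For $f\in\mathcal D$, the process $M^f_t=f(\xi(t))-f(\xi(0))-\int_0^t\mathcal Lf(\xi(s))\,ds$ is a martingale in stationarity, and $\mathbb E(M_t^f)^2=2t\mathcal E(f)$. For $f,h\in\mathcal D$,*
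$$-\mathsf m(f\mathcal Lf)=\mathcal E(f),\qquad \mathsf m(h\mathcal Lf)=\mathsf m(f\mathcal L^*h).\tag{4.1}$$

*(c) For bounded measurable $g$, we have $R_\lambda g\in\mathcal D$, $(\lambda-\mathcal L)R_\lambda g=g$, and $2\int_0^\infty\mathcal E(P_tg)\,dt\le\mathsf m(g^2)$.*

*Proof.* The process does not explode, since its speed is bounded and its rates are locally bounded. The total jump rate is $\frac12\sum_i|a_i|+\frac12\frac d{ds}\Phi(x(s))$. Hence a path on $[0,t]$ which flips the indices $i_r$ at the times $t_r$ has density proportional to
$$\exp\Big(-\tfrac12\Phi(x(0))-\tfrac12\Phi(x(t))-\tfrac12\int_0^t\sum_i|a_i(x(s))|\,ds\Big)\prod_r\big(v_{i_r}(t_r-)\,a_{i_r}(x(t_r))\big)_+$$
with respect to Lebesgue measure in $x(0)$ and the $t_r$. The reversal preserves both this density and the reference measure. This proves (a).

By the characterisation of the extended generator in Davis (1984, Theorem 5.5), $M^f$ is a local martingale when $f$ is bounded and absolutely continuous along the flow. Its quadratic variation has mean $2t\mathcal E(f)$, so it is a square-integrable martingale and $\mathsf m(\mathcal Lf)=0$. The class $\mathcal D$ is an algebra, with
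$$\mathcal L(fh)=f\mathcal Lh+h\mathcal Lf+\sum_i(v_ia_i)_+\Delta_if\,\Delta_ih.$$
The last sum has mean $-\sum_i\mathsf m(|a_i|f\Delta_ih)$. Integrating the identity gives (4.1).

The first two claims in (c) follow by conditioning on the first jump. If $g=\lambda R_\lambda g_0$ with $g_0$ bounded, then $P_tg\in\mathcal D$ and $\frac d{dt}\mathsf m((P_tg)^2)=-2\mathcal E(P_tg)$. Letting $\lambda\to\infty$ and using Fatou's lemma gives the last claim. ∎

We use two identities repeatedly. For a $C^1$ function $\psi$ of position,
$$\mathcal L^*(v_i\psi)=-v_i\,Mv\cdot\nabla\psi+(a_i-v_i|a_i|)\psi.\tag{4.2}$$
For $c\neq0$ and any function $f$ of $v$,
$$\sum_vv_i1\{v_ic>0\}\Delta_if(v)=-\sum_vv_if(v).\tag{4.3}$$

From now on $R_\lambda$ denotes the resolvent of $\mathcal L_0$. The forms of $\mathcal L_0$ and $\mathcal L^\epsilon$ are $\mathcal E_0$ and $\mathcal E^\epsilon$, and we fix $p=5/4$. For $\mathcal L_0$ and $f=R_\lambda g$, a cut-off extends the second identity in (4.1) to polynomials $h$.

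### 4.2. The Poisson equation

Call $g(z,v)$ *admissible* if $g=\sum_Ig_I(z_I,v_I)$, where each $g_I$ is bounded and measurable, has $\nu$-mean zero, and vanishes when $v_I\in S_I$.

**Proposition 4.2.** *If $g$ is admissible, then $R_\lambda g$ converges in $L^p(\nu)$ as $\lambda\to0$.*

*Proof.* The blocks evolve independently under $\mathcal L_0$. We therefore work with a single block, omit its subscript, and suppose that $|g|\le1$. Put
$$f=R_\lambda g,\qquad A=\|f\|_p<\infty,\qquad K=1+\sqrt A.$$
Then $\nu(f)=0$, $|\mathcal L_0f|\le2$ and $\mathcal E_0(f)\le\nu(fg)\le A$. Since $1/p=1/2+3/10$, Hölder's inequality gives
$$\big\||b_i\cdot z|\,\Delta_if\big\|_p\le CK,\qquad\text{and hence}\qquad\|Df\|_p\le CK.\tag{4.4}$$
All constants in this proof are independent of $\lambda$.

*Step 1: the velocity differences.* We show that for $0<\delta<1$,
$$\|\Delta_if\|_p\le C\delta^{1/p}A+C\delta^{-1/2}K.\tag{4.5}$$
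Let $N=\{|b_i\cdot z|\le\delta\}$. Outside $N$, the bound follows from $\mathcal E_0(f)\le A$. It remains to estimate $\|f(\cdot,v)1_N\|_p$ for each $v$.

Let $\phi$ be the standard normal density. Every locally absolutely continuous $h$ on $\mathbb R$ satisfies
$$\sup_s|h(s)|^p\phi(s)\le C\int(|h|^p+|h'|^p)\,\phi.\tag{4.6}$$
To see this, integrate $(|h|^p)'$ from $s'\in[-1,1]$ to $s$, note that $\phi(s)\le e^{1/2}\phi(t)$ for $t$ between $s'$ and $s$, and average over $s'$.

Call $v$ *transversal* if $b_i\cdot Bv\ne0$. In this case each line parallel to $Bv$ meets $N$ in an interval of length at most $C\delta$. Apply (4.6) on each line, integrate over the orthogonal complement, and use (4.4). This gives
$$\|f(\cdot,v)1_N\|_p\le C\delta^{1/p}(A+K).\tag{4.7}$$

If $v$ is not transversal, then $F_jv$ is transversal whenever $b_i\cdot b_j\ne0$. There are two cases.

Suppose the block has rank one. Then $Bv=0$, so $Df(\cdot,v)=g(\cdot,v)=0$, and the resolvent equation reads
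$$\Big(\lambda+\sum_j(v_jb_j\cdot z)_+\Big)f(z,v)=\sum_j(v_jb_j\cdot z)_+f(z,F_jv).$$
Thus $|f(z,v)|\le\max_j|f(z,F_jv)|$. Every $F_jv$ is transversal, so (4.7) holds for $v$ too.

Suppose the block has rank at least two. By connectedness, some column parallel to $b_i$ is joined to a column $b_j$ which is not parallel to $b_i$. Then $b_i\cdot b_j\ne0$, so both $F_iv$ and $F_jv$ are transversal. We have
$$|f(z,v)|\le|f(z,F_iv)|+|f(z,F_jv)|+\min(|\Delta_if|,|\Delta_jf|),$$
and
$$\min(|\Delta_if|,|\Delta_jf|)\le\frac{\big(|b_i\cdot z|(\Delta_if)^2+|b_j\cdot z|(\Delta_jf)^2\big)^{1/2}}{(|b_i\cdot z|+|b_j\cdot z|)^{1/2}}.$$
The numerator has $L^2$ norm at most $CK$. The reciprocal of the denominator lies in $L^{10/3}(\nu)$, because $|u|^{-5/3}$ is locally integrable in $\mathbb R^2$. So the minimum has $L^p$ norm at most $CK$, and (4.5) follows.

*Step 2: the velocity average.* We show that
$$A\le C\sum_i\|\Delta_if\|_p+CK.\tag{4.8}$$
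Let $\mathcal G\psi=z\cdot\nabla\psi-\operatorname{tr}\nabla^2\psi$. Meyer's inequalities and multiplier theorem (Nualart, 2006, Theorems 1.5.1 and 1.4.2) give, for polynomials $\psi$,
$$\|\nabla\psi\|_5+\|\nabla^2\psi\|_5\le C\|\mathcal G\psi\|_5.$$
The columns of the block span $E_I$. Hence there are fixed linear combinations $h_i$ of the first derivatives of $\psi$ such that $\sum_ib_ih_i=\nabla\psi$. For $h=\sum_iv_ih_i$, identity (4.2) gives
$$\mathcal L_0^*h=\mathcal G\psi-\sum_{i\ne j}v_iv_j\,b_j\cdot\nabla h_i-\sum_iv_i|b_i\cdot z|\,h_i.$$
Integrate against $f$. In a term which is odd in $v_i$ we may replace $f$ by $-\Delta_if/2$. By (4.1) and (4.4),
$$|\nu(f\,\mathcal G\psi)|\le C\Big(K+\sum_i\|\Delta_if\|_p\Big)\|\mathcal G\psi\|_5.$$
The functions $\mathcal G\psi$ are all the centred polynomials, and these are dense among the centred functions of $z$ in $L^5$. The velocity average $\bar f$ is centred, so duality bounds $\|\bar f\|_p$ by the right side of (4.8). Also $\|f-\bar f\|_p\le C\sum_i\|\Delta_if\|_p$. This proves (4.8).

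*Step 3: convergence.* Insert (4.5) into (4.8) and fix $\delta$ small enough. This gives $A\le C(1+\sqrt A)$, so $R_\lambda g$ is bounded in $L^p$.

Let $u$ be a weak limit point as $\lambda\to0$. The resolvent identity gives $R_\lambda g=u-\lambda R_\lambda u$ for every $\lambda>0$. By the mean ergodic theorem, $\lambda R_\lambda u$ converges in $L^p$ as $\lambda\to0$. ∎

### 4.3. The diffusion matrix

The projection $\Pi_2$ annihilates the aligned directions and all resonant velocities. Therefore the components of $\Pi_2v=\sum_I\Pi_2v_I$ are admissible. Define
$$\chi_\lambda=R_\lambda(\Pi_2v),\qquad \chi=\lim_{\lambda\to0}\chi_\lambda\quad\text{in }L^p(\nu).$$

**Lemma 4.3.** *We have $\nu(\chi\,(Bv)^\top)=0$. The matrix $\Omega_2$ is symmetric with range $H_2$, and*
$$u^\top\Omega_2u\ge\frac{\sqrt{2\pi}\,|u|^4}{\sum_i|b_i|u_i^2}\qquad\text{for }u\in H_2\setminus\{0\}.$$

*Proof.* Since $\mathcal L_0^*z=-Bv$, we have $\nu(\chi_\lambda(Bv)^\top)=\nu((\Pi_2v-\lambda\chi_\lambda)z^\top)\to0$. Symmetry follows from $R_\lambda^*=JR_\lambda J$ and $J(\Pi_2v)=-\Pi_2v$.

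Let $h=u\cdot v$ and $f=R_\lambda h$. As $Bu=0$, identity (4.2) gives $\mathcal L_0^*h=-\sum_iu_iv_i|b_i\cdot z|$. By the Cauchy–Schwarz inequality,
$$|u|^2=\lambda\nu(fh)-\nu(f\mathcal L_0^*h)\le o(1)+\mathcal E_0(f)^{1/2}\Big(\sqrt{2/\pi}\sum_i|b_i|u_i^2\Big)^{1/2}.$$
Finally $\mathcal E_0(f)\le\nu(fh)\to u^\top\Omega_2u/2$. This proves the lower bound. Since $\chi$ takes values in $H_2$, the range of $\Omega_2$ is $H_2$. ∎

## 5. Discussion

The order of the cost is determined by the matrix $B^\top B$. The logarithmic saving arises only from blocks of rank one. In such a block, all the leading-order switching rates vanish on one hyperplane, and the mean duration of a flight parallel to the ridge is not integrable across it. In a block of higher rank, a second switching rate removes the divergence.

Similar logarithms are known in kinetic theory. Börgers, Greengard and Thomann (1992) found the same time scale for free molecular flow in a thin plane channel. See also Mellet, Mischler and Mouhot (2011) and Basile (2014).

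Our results concern flat ridges with an asymptotically Gaussian cross-section. They do not cover curved ridges or a deterministic starting point, and the constants in Corollary 3.4 depend on the initial law. We have not addressed the theorem of BKR on the Bouncy Particle Sampler.

## Appendix A. Averaging and a convergence criterion

We may approximate $dm/d\mu$ in $L^1(\mu)$ by bounded densities, and Markov kernels contract total variation. It therefore suffices to prove Theorems 3.2 and 3.3 when
$$\xi^\epsilon(0)\sim\rho\,\mu^\epsilon/\mu^\epsilon(\rho),\tag{A.1}$$
where $\rho$ is a bounded probability density with respect to $\mu$. Expectations of non-negative variables are then at most a constant times their stationary values.

Given a time scale $\tau=\tau(\epsilon)\to\infty$, write $G^\epsilon\approx0$ if, in stationarity and for every $T$,
$$\mathbb E\sup_{t\le T}\Big|\int_0^tG^\epsilon(\xi^\epsilon(\tau s))\,ds\Big|\to0.$$
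We write $G^\epsilon\approx\tilde G^\epsilon$ if $G^\epsilon-\tilde G^\epsilon\approx0$. Note that $\mu^\epsilon(|G^\epsilon|)\to0$ implies $G^\epsilon\approx0$.

Write $G^\epsilon\rightsquigarrow G$ if $G^\epsilon\mu^\epsilon\to G\mu$ in total variation. By (3.3), this holds if $G^\epsilon\to G$ almost everywhere and $|G^\epsilon|\le(1+|\nabla\Psi(x)|)\,h(z,v)$ for some $h\in L^1(\nu)$.

For bounded $f$ and $\eta>0$,
$$\mu^\epsilon((\Delta_if)^2)\le4\eta^{-1}\mathcal E^\epsilon(f)+4\|f\|_\infty^2\,\mu^\epsilon(|\partial_i\Psi^\epsilon|<\eta).\tag{A.2}$$
The last probability tends to zero as $\epsilon\to0$ and then $\eta\to0$. For aligned $i$ this uses the second part of Assumption 3.1.

**Lemma A.1.** *On any time scale $\tau\to\infty$, if $G^\epsilon\rightsquigarrow G$ and $\mu(G\mid\Pi_1y)=0$, then $G^\epsilon\approx0$.*

*Proof.* For bounded $G'$ we have $\mu^\epsilon(|G^\epsilon-G'|)\to\mu(|G-G'|)$. By truncating and recentring, we may thus suppose that $G^\epsilon=G$ is bounded.

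Let $u^\epsilon=(1-\tau\mathcal L^\epsilon)^{-1}G$. Then $|u^\epsilon|\le\|G\|_\infty$ and
$$\mu^\epsilon((u^\epsilon)^2)+\tau\mathcal E^\epsilon(u^\epsilon)=\mu^\epsilon(Gu^\epsilon).\tag{A.3}$$
Let $u$ be a weak-$*$ limit point in $L^\infty(\mu)$. By (A.2) and (A.3), $u$ does not depend on $v$. For uniformly bounded $h\in\mathcal D$,
$$\mu^\epsilon(u^\epsilon\mathcal L^{\epsilon*}h)=\tau^{-1}\mu^\epsilon((u^\epsilon-G)h)\to0.$$

First take $h=\epsilon v_i\psi(y,z)$ with $\psi\in C_c^1$. By (4.2), the limit is
$$\mu\big(u\,[(b_i\cdot z)\psi-b_i\cdot\nabla_z\psi]\big)=0.$$
So $b_i\cdot\nabla_zu=0$ in distributions for every $i$, and $u$ does not depend on $z$.

Next take $h=v_i\psi(y)$ with $i$ aligned and $\psi\in C_c^1(H)$. This gives $\gamma(u[\psi\,\partial_i\Psi-\partial_i\psi])=0$, so $\partial_iu=0$.

Thus $u$ is a function of $\Pi_1y$, and $\mu(Gu)=0$. Both sides of (A.3) therefore tend to zero. Now
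$$\int_0^tG(\xi^\epsilon(\tau s))\,ds=\int_0^tu^\epsilon(\xi^\epsilon(\tau s))\,ds-u^\epsilon(\xi^\epsilon(\tau t))+u^\epsilon(\xi^\epsilon(0))+M^{u^\epsilon}_{\tau t}.$$
The right side tends to zero in $L^2$ for each $t$. The left side is Lipschitz in $t$ with constant $\|G\|_\infty$, so the convergence is uniform on $[0,T]$. ∎

Let
$$\mathcal A_j\varphi=\tfrac12\operatorname{tr}(\Omega_j\nabla^2\varphi)-\tfrac12\nabla\varphi^\top\Omega_j\nabla\Psi_j$$
be the generator of (3.6).

**Lemma A.2.** *Let $j\in\{1,2\}$ and $\tau=\tau_j$. Suppose that for each $\varphi\in C_c^\infty(\Pi_jH)$ there are $\varphi^\epsilon\in\mathcal D$ with*
$$\tau\mu^\epsilon(|\varphi^\epsilon-\varphi|^p)\to0,\qquad \tau\mathcal L^\epsilon\varphi^\epsilon\approx\mathcal A_j\varphi.\tag{A.4}$$
*Then $Y^\epsilon(t)=\Pi_jx^\epsilon(\tau t)$ converges weakly to the solution of (3.6), which does not explode.*

*Proof.* Put $N_t=\varphi(Y^\epsilon(t))-\int_0^t\mathcal A_j\varphi(Y^\epsilon(s))\,ds$. We first show that
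$$\sup\big|\mathbb E[Z(N_{\sigma'}-N_\sigma)]\big|\to0,\tag{A.5}$$
where the supremum runs over stopping times $\sigma\le\sigma'\le T$ and $\mathcal F_\sigma$-measurable $Z$ with $|Z|\le1$.

The paths of $N$ are $C\tau$-Lipschitz. Rounding both stopping times up to the grid $(\eta/\tau)\mathbb N_0$ therefore changes the expectation by at most $C\eta$. Over the grid points in $[0,T+1]$,
$$\mathbb E\max_t|\varphi^\epsilon-\varphi|^p(\xi^\epsilon(\tau t))\le C\eta^{-1}\tau\mu^\epsilon(|\varphi^\epsilon-\varphi|^p)\to0.$$
Together with the second condition in (A.4), this shows that the maximum of $|N_t-N_0-M^{\varphi^\epsilon}_{\tau t}|$ over the grid tends to zero in $L^1$. Optional stopping, followed by $\eta\to0$, proves (A.5).

For compact containment, take $\varphi_r=\varphi(\cdot/r)$, where $0\le\varphi\le1$, $\varphi=1$ on the unit ball, and $\varphi=0$ outside the ball of radius $2$. Apply (A.5) at the first time that $|Y^\epsilon|\ge2r$, truncated at $T$. This gives
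$$\limsup_{\epsilon\to0}\mathbb P\Big(\sup_{t\le T}|Y^\epsilon(t)|\ge2r\Big)\le C\gamma_j(1-\varphi_r)+CT\gamma_j(|\mathcal A_j\varphi_r|).$$
The right side tends to zero as $r\to\infty$, since $\gamma_j(|\nabla\Psi_j|)<\infty$ by (3.4).

Next apply (A.5) to $\varphi^2$, and to $\varphi$ with $Z$ proportional to $\varphi(Y^\epsilon(\sigma))$. If $\sigma'-\sigma\le\delta$, we obtain
$$\mathbb E\big(\varphi(Y^\epsilon(\sigma'))-\varphi(Y^\epsilon(\sigma))\big)^2\le C\delta+o(1).$$
By the stopping-time criterion of Aldous (1978), $\varphi(Y^\epsilon)$ is tight. With compact containment and the continuity of the paths, $Y^\epsilon$ is tight in $C[0,T]$.

By (A.5), every limit point solves the martingale problem for $\mathcal A_j$, so it is a non-explosive weak solution of (3.6). The drift is locally Lipschitz, so the solution is unique in law. ∎

## Appendix B. The logarithmic time scale

In this appendix $\ell=\log(1/\epsilon)$ and $\tau=\tau_1=1/(\epsilon\ell)$.

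### B.1. Averaging singular functions

**Lemma B.1.** *Suppose that each $G^\epsilon$ is bounded, is odd in $v_i$, and vanishes where $|\partial_i\Psi^\epsilon|<1$. If $\mu^\epsilon((G^\epsilon)^2)=o(\tau)$, then $G^\epsilon\approx0$.*

*Proof.* Let $\zeta=G^\epsilon/|\partial_i\Psi^\epsilon|$, with $0/0=0$. Summing over the flips of $v_i$, put
$$M_t=\sum_{s\le t}\zeta(\xi^\epsilon(s-))-\int_0^t\zeta\,(v_i\partial_i\Psi^\epsilon)_+\,ds,$$
$$\hat M_t=\sum_{s\le t}\zeta(\xi^\epsilon(s))-\int_0^t\zeta\,(-v_i\partial_i\Psi^\epsilon)_+\,ds,$$
where the integrands are evaluated along the path.

The process $M$ is a martingale. By Lemma 4.1(a), the increments of $\hat M$, read backwards from time $\tau T$, also form a martingale. On $[0,\tau T]$ both have second moment at most $\tau T\mu^\epsilon((G^\epsilon)^2)$.

Since $\zeta$ is odd in $v_i$, the two sums cancel, and $M_t+\hat M_t=-\int_0^tG^\epsilon\,ds$. Doob's inequality now gives
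$$\mathbb E\sup_{t\le T}\Big|\frac1\tau\int_0^{\tau t}G^\epsilon\,ds\Big|^2\le\frac{CT\mu^\epsilon((G^\epsilon)^2)}{\tau}\to0.\qquad∎$$

Fix a block $I$ of rank one and a unit vector $n\in E_I$. Put $s=n\cdot z$ and
$$q^\epsilon=\frac{1\{\epsilon<s<1\}}{\ell s},\qquad N_i^\epsilon=\{|b_i\cdot z|\le\epsilon(1+|\nabla\Psi(x)|)\}.$$
The measures $q^\epsilon\nu$ are tight, and their masses tend to $(2\pi)^{-1/2}$. Let $F(x,v)$ be continuous with $|F|\le C(1+|\nabla\Psi|)$. Dominated convergence in $y$ gives
$$\mu^\epsilon(q^\epsilon F)\to(2\pi)^{-1/2}\mu(F(y,v)).\tag{B.1}$$

For non-aligned $i$ we also have
$$\mu^\epsilon\big(q^\epsilon(1+|\nabla\Psi|)1_{N_i^\epsilon}\big)\to0.\tag{B.2}$$
Indeed, by (3.3) the region $|\nabla\Psi|>r$ contributes $O(1/r)$. The remainder is at most $C\nu(q^\epsilon1\{|b_i\cdot z|\le\epsilon(1+r)\})$. For fixed $r$, this is $O(1/\ell)$ if $i\in I$, and it is $O(\epsilon)$ by independence if $i\notin I$.

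**Lemma B.2.** *Let $F$ be as in (B.1). Suppose that it does not depend on the aligned velocities and vanishes for large $|\Pi_1x|$. Then*
$$q^\epsilon F\approx(2\pi)^{-1/2}\bar F,\qquad\text{where }\bar F=\mu(F(y,v)\mid\Pi_1y).$$

*Proof.* The function $\bar F$ is bounded by Assumption 3.1. Approximate $F(y,v)$ in $L^1(\mu)$ by $C_c^1$ functions, and apply (B.1) to the absolute error. By linearity, it suffices to treat $F=f(y)\prod_{i\in\Gamma}v_i$, where $f\in C_c^1(H)$ and $\Gamma$ is a set of non-aligned indices.

Suppose that $\Gamma$ contains an index $i$, so that $\bar F=0$. By (B.2) we may discard $N_i^\epsilon$, outside which $|\partial_i\Psi^\epsilon|\ge1$. Moreover
$$\mu^\epsilon((q^\epsilon)^2)\le\frac C{\epsilon\ell^2}=o(\tau).$$
Lemma B.1 gives $q^\epsilon F\approx0$.

Now let $\Gamma=\emptyset$. Fix $i\in I$ and put $Q^\epsilon(s)=\int_{-\infty}^sq^\epsilon$. Then $0\le Q^\epsilon\le1$ and $Q^\epsilon\to1\{s>0\}$. The function $h=\epsilon^2\ell f(y)v_iQ^\epsilon(s)$ satisfies $\|h\|_\infty\to0$ and $\tau\mathcal E^\epsilon(h)=O(\epsilon^2\ell)$. By Lemma 4.1(b) and Doob's inequality, $\tau\mathcal L^\epsilon h\approx0$.

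Up to an error $O(\epsilon)$ in $L^1(\mu^\epsilon)$,
$$\tau\mathcal L^\epsilon h=f\,v_i(n\cdot Bv)\,q^\epsilon-2f\,v_i(v_ib_i\cdot z)_+Q^\epsilon.$$
By the previous case, the first term is $\approx(n\cdot b_i)fq^\epsilon$. For the second term, note that
$$\nu\big(2v_i(v_ib_i\cdot z)_+1\{s>0\}\big)=\frac{n\cdot b_i}{\sqrt{2\pi}}.$$
Lemma A.1 therefore gives $2fv_i(v_ib_i\cdot z)_+Q^\epsilon\approx(n\cdot b_i)\bar f/\sqrt{2\pi}$. Dividing by $n\cdot b_i\ne0$ completes the proof. ∎

### B.2. Proof of Theorem 3.2(b) for $j=1$

The claims about $\Omega_1$ are immediate from (3.5). We verify (A.4).

For $w\in S_I$, with $n$ and $s$ as above, put $1_w=1\{v_I=w\}$ and
$$\psi_w=\frac{1\{|s|>\epsilon\}}{\beta_I|s|}\,1_w,\qquad r_w=\sum_{i\in I}1\{v_I=F_iw\}\frac{(-w_ib_i\cdot z)_+}{\beta_I|s|},$$
where $r_w=0$ at $s=0$. Since $Bw=0$, we have $\sum_{i\in I}(\pm w_ib_i\cdot z)_+=\beta_I|s|$. Hence $r_w-1_w$ is bounded and centred. Also, $s$ is constant along the flow while $v_I=w$. Thus $D\psi_w=0$, and
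$$\mathcal L_0\psi_w=1\{|s|>\epsilon\}(r_w-1_w).$$

Summing over the resonant velocities of all blocks, define
$$g=\Pi_1v+\sum_ww\,(r_w-1_w).$$
We have $\Pi_1w=w$, and no two elements of $S_I$ differ by a single flip. So the part of $g$ belonging to block $I$ vanishes when $v_I\in S_I$, and the components of $g$ are admissible. Put
$$\chi^\epsilon=R_{\epsilon^2}g+\sum_ww\,\psi_w,\qquad \varphi^\epsilon=\varphi+\epsilon\nabla\varphi\cdot\chi^\epsilon\in\mathcal D.$$
By Proposition 4.2 and (3.3),
$$\tau\mu^\epsilon(|\varphi^\epsilon-\varphi|^p)\le C\tau\epsilon^p(1+\epsilon^{1-p})=O(1/\ell).$$
This is the first condition in (A.4).

For the second, write
$$\tau\mathcal L^\epsilon\varphi^\epsilon=\tau\nabla\varphi\cdot(\Pi_1v+\mathcal L_0\chi^\epsilon)+\ell^{-1}\mathcal L_1^\epsilon(\nabla\varphi\cdot\chi^\epsilon).\tag{B.3}$$
The function
$$\Pi_1v+\mathcal L_0\chi^\epsilon=\epsilon^2R_{\epsilon^2}g-\sum_ww\,1\{|s|\le\epsilon\}(r_w-1_w)$$
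has $L^1$ norm $O(\epsilon)$. The first term in (B.3) is therefore $O(1/\ell)$ in $L^1(\mu^\epsilon)$. By (3.3) and (3.7), so is the contribution of $R_{\epsilon^2}g$ to the second term.

It remains to treat $\ell^{-1}\mathcal L_1^\epsilon(\psi_w\,\partial_w\varphi)$, where $\partial_w=w\cdot\nabla$. Let $q_\pm^\epsilon$ be the function $q^\epsilon$ associated with $\pm n$. Uniformly in the state,
$$\ell^{-1}\psi_w=\beta_I^{-1}(q_+^\epsilon+q_-^\epsilon)1_w+O(1/\ell).$$
By (3.7) and (B.2), the remaining term equals $q_+^\epsilon F_++q_-^\epsilon F_-$ up to $o(1)$ in $L^1(\mu^\epsilon)$, where
$$F_\pm=\frac1{\beta_I}\Big[(v\cdot\nabla\partial_w\varphi)1_w+\partial_w\varphi\sum_{i\in I}v_i\partial_i\Psi(x)\,1\{\pm v_ib_i\cdot n>0\}\,\Delta_i1_w\Big].$$
Since $\partial_i\varphi=0$ for aligned $i$, Lemma B.2 applies to $F_\pm$. By (4.3), both functions have velocity average
$$\frac{\partial_w^2\varphi-\partial_w\varphi\,\partial_w\Psi}{2^{|I|}\beta_I}.$$
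Using (3.4), we conclude that
$$\tau\mathcal L^\epsilon\varphi^\epsilon\approx\frac2{\sqrt{2\pi}}\sum_I\sum_{w\in S_I}\frac{\partial_w^2\varphi-\partial_w\varphi\,\partial_w\Psi_1}{2^{|I|}\beta_I}=\mathcal A_1\varphi.$$
Lemma A.2 completes the proof. ∎

## Appendix C. The other two time scales

On the time scale $\tau_2$, the directions in $H_1$ also average out.

**Lemma C.1.** *On the time scale $\tau_2$, if $G^\epsilon\rightsquigarrow G$ and $\mu(G\mid\Pi_2y)=0$, then $G^\epsilon\approx0$.*

*Proof.* As before, suppose that $G^\epsilon=G$ is bounded. By Lemma A.1 we may replace it by $G_1=\mu(G\mid\Pi_1y)$.

Fix $S>0$ and divide $[0,\tau_2t]$ into intervals of length $\tau_1S=o(\tau_2)$. Stationarity and the case $j=1$ give
$$\limsup_{\epsilon\to0}\mathbb E\Big|\int_0^tG_1(x^\epsilon(\tau_2s))\,ds\Big|\le t\,\mathbb E\Big|\frac1S\int_0^SG_1(Y_1(s))\,ds\Big|,$$
with $Y_1$ stationary. This holds first for bounded continuous $G_1$, and then in general by approximation in $L^1(\gamma_1)$.

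Given $\Pi_2Y_1(0)$, the process $Y_1$ is a stationary non-degenerate diffusion on a translate of $H_1$. By Girsanov's theorem its transition laws are equivalent to Lebesgue measure there, so it is ergodic. Since $\gamma_1(G_1\mid\Pi_2y)=0$, the right side tends to zero as $S\to\infty$. Uniformity in $t$ follows from the boundedness of $G_1$. ∎

### C.1. Proof of Theorem 3.2(b) for $j=2$

Let $\tau=\epsilon^{-1}$ and $\varphi^\epsilon=\varphi+\epsilon\nabla\varphi\cdot\chi_{\epsilon^2}$. Then $\tau\mu^\epsilon(|\varphi^\epsilon-\varphi|^p)=O(\epsilon^{p-1})$, and the resolvent equation gives
$$\tau\mathcal L^\epsilon\varphi^\epsilon=\epsilon\nabla\varphi\cdot\chi_{\epsilon^2}+\mathcal L_1^\epsilon(\nabla\varphi\cdot\chi_{\epsilon^2}).$$
The operator $\mathcal L_1^\epsilon$ contains no derivative in $z$. By Proposition 4.2 and (3.3), we may therefore replace $\chi_{\epsilon^2}$ by $\chi$, with an error $o(1)$ in $L^1(\mu^\epsilon)$. Since $\chi$ does not depend on the aligned velocities, (3.7) gives
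$$\tau\mathcal L^\epsilon\varphi^\epsilon\rightsquigarrow G:=v^\top\nabla^2\varphi\,\chi+\sum_iv_i\partial_i\Psi(y)\,1\{v_ib_i\cdot z>0\}\,\nabla\varphi\cdot\Delta_i\chi.$$
By (4.3),
$$\nu(G)=\tfrac12\operatorname{tr}(\Omega_2\nabla^2\varphi)-\nabla\varphi^\top\nu(\chi v^\top)\nabla\Psi(y).$$
By Lemma 4.3, the matrix $\nu(\chi v^\top)$ vanishes on $H^\perp=\operatorname{range}B^\top$. We may thus replace $\nabla\Psi$ by $\Pi\nabla\Psi$, and (3.4) yields $\mu(G\mid\Pi_2y)=\mathcal A_2\varphi$. Lemmas C.1 and A.2 complete the proof. ∎

### C.2. Proof of Theorem 3.2(a)

Tightness on the scale $\tau_1$ gives $\sup_{t\le T}|\Pi_1x^\epsilon(t)-\Pi_1x^\epsilon(0)|\to0$ in probability. The process $Bx^\epsilon(t)$ is uniformly Lipschitz and tends to zero in probability at each time, so it tends to zero uniformly on $[0,T]$. Hence, for every $\eta>0$, the non-aligned coordinates of $x^\epsilon$ stay within $\eta$ of those of $y^\epsilon(0)$ with probability tending to one.

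Start the limit process from $(y^\epsilon(0),v^\epsilon(0))$. Generate the aligned flips of both processes by thinning the same Poisson random measures. On $\{|y^\epsilon(0)|\le r\}$, the two sets of rates differ by at most $C_{r,T}\,\eta$, until either the flips disagree or the preceding bound fails. Therefore
$$\limsup_{\epsilon\to0}\mathbb P(\text{the flips disagree before }T)\le m(|y|>r)+C_{r,T}\,\eta.$$
Let $\eta\to0$ and then $r\to\infty$. ∎

## Appendix D. Convergence in total variation

### D.1. Proof of Theorem 3.3

Assume (A.1), and put $\tau=\tau_j$ and $\bar\rho=\mu(\rho\mid\Pi_jy)$. By Lemma 4.1(a), the stationary position process is reversible, and hence so is its limit. The semigroup $Q_t$ of (3.6) is therefore self-adjoint on $L^2(\gamma_j)$, and $f_t=Q_t\bar\rho$.

The law of $\xi^\epsilon(\tau t)$ is $f_t^\epsilon\mu^\epsilon/\mu^\epsilon(\rho)$, where $f_t^\epsilon=JP^\epsilon_{\tau t}J\rho$. These densities are uniformly bounded. So Theorem 3.2 extends from continuous to bounded measurable functions $h$ of $\Pi_jy$:
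$$\mu^\epsilon(f_t^\epsilon h)\to\gamma_j(f_th).\tag{D.1}$$

By Lemma 4.1(c), $\int_0^\infty\mathcal E^\epsilon(f_t^\epsilon)\,dt=O(1/\tau)$. With (A.2), this gives
$$\int_0^T\mu^\epsilon\big((f_t^\epsilon-Jf_t^\epsilon)^2\big)\,dt\to0.$$
Time reversal gives $\mu^\epsilon(f_t^\epsilon\,Jf_t^\epsilon)=\mu^\epsilon(f_{2t}^\epsilon\,J\rho)$. Moreover $J\rho\approx\bar\rho$, by Lemma A.1 or Lemma C.1. Combining these facts with (D.1), we obtain for $0\le a<b$
$$\int_a^b\mu^\epsilon((f_t^\epsilon)^2)\,dt=\int_a^b\mu^\epsilon(f_{2t}^\epsilon\,\bar\rho)\,dt+o(1)\to\int_a^b\gamma_j(\bar\rho\,Q_{2t}\bar\rho)\,dt=\int_a^b\gamma_j(f_t^2)\,dt.$$

The function $t\mapsto\mu^\epsilon((f_t^\epsilon)^2)$ is non-increasing, and $t\mapsto\gamma_j(f_t^2)$ is continuous. Hence $\limsup_\epsilon\mu^\epsilon((f_t^\epsilon)^2)\le\gamma_j(f_t^2)$ for every $t>0$. Taking $h=f_t$ in (D.1), we conclude that $\mu^\epsilon((f_t^\epsilon-f_t)^2)\to0$. Since $\mu^\epsilon\to\mu$ in total variation, the theorem follows. ∎

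### D.2. Proof of Corollary 3.4

*Upper bound.* Suppose first that $j\ge1$. Then $Y_j$ is a non-degenerate diffusion on $\Pi_jH=H_j$. It is reversible and ergodic, so by the spectral theorem $Q_tf\to\gamma_j(f)$ in $L^2$ for $f\in L^2(\gamma_j)$, and hence in $L^1$ for $f\in L^1(\gamma_j)$. Choose $t$ with $\|\operatorname{Law}Y_j(t)-\gamma_j\|_{\rm TV}<\eta$. Theorem 3.3 gives $t^\epsilon(\eta)\le\tau_jt$ for small $\epsilon$.

If $j=0$, then $\Pi_1=0$. The proof in Section D.1 then applies on any time scale $\tau\to\infty$, with $f_t=1$. If $t^\epsilon(\eta)\to\infty$ along a sequence, the choice $\tau=\min(t^\epsilon(\eta)/2,\epsilon^{-1})$ gives a contradiction. So $t^\epsilon(\eta)$ is bounded.

*Lower bound.* Suppose that, along a sequence, the distance to equilibrium is at most $\eta$ at times $t_\epsilon=o(\tau_j)$. By Theorem 3.2, $\Pi_jx^\epsilon(t_\epsilon)$ converges weakly to $m_j$. Total variation is lower semicontinuous under weak convergence, so $\|m_j-\gamma_j\|_{\rm TV}\le\eta$. This contradicts the choice of $\eta$. ∎
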